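# On the Threshold Dependence of the Quasi-Stationary Distribution of the Shiryaev–Roberts Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Q_A$ be the quasi-stationary distribution of the diffusion $dR_t=dt+\mu R_t\,dB_t$, $\mu\ne0$, on $[0,A]$ with absorption at $A>0$. We ask how $Q_A$ varies with $A$, beyond monotonicity. We prove that the increasing map which carries the stationary distribution to $Q_A$ extends, jointly in the threshold and the state, to a holomorphic map from the product of two upper half-planes into the upper half-plane. As a result, every quantile of $Q_A$ is a complete Bernstein function of $A$, and so is the mean, although the mode is not. The negated dominant eigenvalue is completely monotone in $A$. For the Shiryaev–Roberts–Pollak procedure for detecting a Brownian drift, we deduce that the average run length to false alarm is strictly convex in $A$. Its detection delay is a strictly concave complete Bernstein function of that run length whenever the true post-change drift has the sign of $\mu$. These results hold for all $A>0$.

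**Keywords:** Complete Bernstein functions; Quasi-stationary distribution; Quickest change-point detection; Shiryaev–Roberts procedure; Whittaker functions.

## 1. INTRODUCTION

In quickest change-point detection one observes a process sequentially and tries to raise an alarm soon after its law changes, while keeping false alarms rare; see Tartakovsky et al. (2014). In the basic continuous-time model the observations satisfy
$$
dX_t=\mu\,\mathbb 1_{\{t>\nu\}}\,dt+dB_t,
$$
where $B$ is standard Brownian motion, $\mu\neq0$ is known, and the change-point $\nu\in[0,\infty]$ is not. We write $\mathbb P_\infty$ for the law under which no change occurs.

The procedure of Shiryaev (1963) and Roberts (1966), with the headstart introduced by Moustakides et al. (2011), stops at
$$
\mathcal S_A\triangleq\inf\{t\ge0: R_t=A\},\qquad\text{where } dR_t=dt+\mu R_t\,dX_t,\quad R_0\in[0,A).
$$
The quasi-stationary and stationary distributions of its statistic are
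$$
Q_A(x)\triangleq\lim_{t\to\infty}\mathbb P_\infty(R_t\le x\mid \mathcal S_A>t),\qquad
H(x)\triangleq\lim_{t\to\infty}\mathbb P_\infty(R_t\le x)=e^{-2/(\mu^2x)}.
$$
Drawing $R_0$ from $Q_A$ gives the Shiryaev–Roberts–Pollak (SRP) procedure (Pollak 1985). Its conditional expected detection delay does not depend on $\nu$, and it is asymptotically minimax up to a vanishing additive term (Polunchenko 2017b).

Polunchenko (2017a) expressed $Q_A$ through Whittaker functions whose index depends on the dominant eigenvalue $\lambda_A<0$ of the absorbed diffusion. That paper also proved that $Q_A$ is unimodal and that $\lambda_A$ increases with $A$, and it gave large-$A$ approximations of both. The formula describes each individual $Q_A$. It says less about the family $(Q_A)_{A>0}$, because $\lambda_A$ is known only as a root of a transcendental equation.

Earlier results on this family concern monotonicity, bounds and limits. Pollak and Siegmund (1986) showed that $Q_A\to H$ as $A\to\infty$. Li and Polunchenko (2020) obtained the rate $O(\log A/A)$, and verified from the formula that $Q_A(x)$ decreases in $A$ once $\mu^2A$ exceeds a constant close to $10.24$. Banerjee and Polunchenko (2023) gave sharper bounds. In discrete time, Pollak and Tartakovsky (2010) found conditions under which the SRP procedure's average run length (ARL) to false alarm increases with $A$.

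The threshold is the only tuning parameter of the SRP procedure, so it is natural to ask for more. Does raising it have a diminishing effect on every quantile of $Q_A$? If so, do the higher derivatives have fixed signs too? We know of no earlier treatment of either question.

We answer both in the affirmative. The object to study is
$$
\Psi(A,y)\triangleq Q_A^{-1}(H(y)),\qquad A,y>0, \tag{1.1}
$$
which turns a stationary sample into a quasi-stationary one. Our main result, Theorem 3.2, is that $\Psi$ extends holomorphically to $\operatorname{Im}A>0$, $\operatorname{Im}y>0$, and has positive imaginary part there. Consequently the successive $A$-derivatives of every quantile alternate in sign. We further deduce that the ARL $T$ and the detection delay $D$ of the SRP procedure satisfy
$$
T=\int\frac{A^2}{A+t}\,\rho(dt),\qquad D=\int\frac{T\,t}{T+t}\,\rho_1(dt)
$$
for all $A>0$. Here $\rho$ and $\rho_1$ are probability measures on $(0,\infty)$ that depend only on $\mu$.

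The main difficulty is that eigenvalues may collide and branch when a parameter becomes complex. We rule this out for $\lambda_A$ by controlling the complex zeros of an eigenfunction. That general strategy goes back to the study of the quartic oscillator by Loeffel et al. (1969). We also use the Green transform (Hille 1976) and a fixed-point device from free probability (Belinschi and Bercovici 2007). The new ingredient is a description of the dominant eigenvalue through the *highest* zero of a Whittaker function in the upper half-plane.

In related work, Lagarias (2009) studied the zeros of Whittaker functions in the second index for positive arguments. Castillo (2026) studied complete Bernstein properties of the zeros of ultraspherical polynomials.

Section 2 collects the known facts that we use. Section 3 contains the results, and Section 4 concludes. Two lemmas are proved in the appendices.

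## 2. PRELIMINARIES

With $c=\mu^2/2$, the process $cR_{t/c}$ is the Shiryaev–Roberts diffusion for $\mu^2=2$. This rescaling multiplies states, thresholds and times by $c$, and it leaves the statements of Theorems 3.2–3.5 unchanged. We therefore assume $\mu^2=2$ from now on, so that $H(x)=e^{-1/x}$. The open upper half-plane is denoted by $\mathbb C_+$.

Let $W$ and $K$ be the Whittaker and Macdonald functions. Put
$$
f(z)\equiv f(z,\lambda)\triangleq e^{-z/2}W_{0,b}(z)=\sqrt{z/\pi}\,e^{-z/2}K_b(z/2),\qquad b^2=\tfrac14+\lambda,
$$
and $g\triangleq-f'/f$, where primes denote $z$-derivatives. The function $f$ is jointly holomorphic in $z\in\mathbb C\setminus(-\infty,0]$ and $\lambda\in\mathbb C$. It is real for $z>0$ and real $\lambda$, and it satisfies
$$
f''+f'=\lambda z^{-2}f. \tag{2.1}
$$
Uniformly for bounded $\lambda$,
$$
f(z)=e^{-z}\,[1+O(z^{-1})],\qquad g(z)=1+O(z^{-2})\qquad\text{as } z\to\infty,\ |\arg z|<\pi. \tag{2.2}
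$$
Indeed, the first estimate holds for $|\arg z|\le5\pi/4$ (Olver et al. 2010, §10.40(i) and (iii)), and the second follows from it by Cauchy's inequality.

For $\lambda=0$ we have $f=e^{-z}$, so $ff'$ has no zeros. For $\lambda\ne0$, equation (2.1) shows that all zeros of $ff'$ are simple.

Let $Z_A$ have distribution $Q_A$, and set $M(A)\triangleq\mathbb E[Z_A]$. The next lemma restates results from Sections 2 and 3.1 of Polunchenko (2017a).

**Lemma 2.1.** *Let $A>0$, $u=1/A$ and $\lambda=\lambda_A$. Then $f'(u)=0$, $f>0$ on $[u,\infty)$, $g>0$ on $(u,\infty)$, and*
$$
Q_A(x)=f(1/x)/f(u),\qquad 0<x\le A.
$$
*The density of $Q_A$ has exactly one critical point in $(0,A)$, namely its mode. Moreover, $M(A)=A+1/\lambda_A$, and $A\lambda_A\to-1$ as $A\to\infty$.*

If $R_0\sim Q_A$, quasi-stationarity means that
$$
\mathbb P_\infty(R_t\in dx,\ \mathcal S_A>t)=e^{\lambda_At}\,Q_A(dx). \tag{2.3}
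$$
The ARL of the SRP procedure is therefore $T(A)\triangleq-1/\lambda_A=A-M(A)$.

A *complete Bernstein function* is a finite function on $(0,\infty)$ of the form
$$
\phi(x)=\alpha+\beta x+\int_{(0,\infty)}\frac{x}{x+t}\,\sigma(dt), \tag{2.4}
$$
with $\alpha,\beta\ge0$ and $\sigma$ a nonnegative measure. We denote this class by $\mathcal{CBF}$. If $\sigma\ne0$, then $(-1)^{n-1}\phi^{(n)}>0$ for all $n\ge1$. A function $\psi$ is *completely monotone* if $(-1)^n\psi^{(n)}\ge0$ for all $n\geq 0$. The following facts are in Chapters 6 and 7 of Schilling et al. (2012).

**Lemma 2.2.**

*(a) A nonnegative function on $(0,\infty)$ is in $\mathcal{CBF}$ if and only if it continues analytically to $\mathbb C_+$ with nonnegative imaginary part.*

*(b) $\mathcal{CBF}$ is a convex cone, closed under composition and under finite pointwise limits.*

*(c) If $\phi\in\mathcal{CBF}$ and $\phi\not\equiv0$, then $1/\phi$ is completely monotone.*

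## 3. THE QUASI-STATIONARY DISTRIBUTION AS A FUNCTION OF THE THRESHOLD

We first continue $\lambda_A$ to complex thresholds. We then invert $Q_A$ in the complex domain, and finally apply the result to the SRP procedure.

### 3.1. Complex Thresholds

For real $A$, the dominant eigenvalue is the largest root $\lambda$ of $f'(1/A,\lambda)=0$. This description has no meaning for complex $A$. We replace it by membership in the set
$$
\mathcal P\triangleq\bigl\{(u,\lambda)\in\mathbb C_+\times\mathbb C:\ f'(u,\lambda)=0,\ \text{ and } (ff')(z,\lambda)\ne0\text{ whenever }\operatorname{Im}z>\operatorname{Im}u\bigr\}.
$$
Note that $\lambda\ne0$ on $\mathcal P$. The set is not empty: for $\lambda=2$,
$$
f(z)=e^{-z}\,\frac{z+2}{z},\qquad f'(z)=-e^{-z}\,\frac{z^2+2z+2}{z^2},
$$
so $(-1+i,\,2)\in\mathcal P$.

We begin by examining $f$ along horizontal lines.

**Lemma 3.1.** *Let $\lambda\ne0$ and $\eta>0$, and put $J(t)\triangleq e^t\operatorname{Im}\bigl[\,\overline{f(z)}\,f'(z)\bigr]$ with $z=t+i\eta$. Then $J$ has at most two real zeros. If it has two, it changes sign at both.*

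*Proof.* By (2.1),
$$
J'(t)=e^t\,|f(z)|^2\,|z|^{-4}\operatorname{Im}\bigl[\lambda(t-i\eta)^2\bigr].
$$
The last factor is a nonzero real polynomial of degree at most two. Hence $\mathbb R$ splits into at most three consecutive closed intervals on each of which $J$ is strictly monotone. By (2.2), $J(t)\to0$ as $t\to+\infty$, so the rightmost interval contains no zero. Each remaining interval contains at most one. If there are two distinct zeros, they must lie in the interiors of these intervals, and $J$ changes sign at them. ∎

The definition of $\mathcal P$ allows a second zero at the same height as $u$. The next lemma, proved in Appendix A, shows that this never happens.

**Lemma 3.2.** *If $(u,\lambda)\in\mathcal P$, then $u$ is the only zero of $ff'$ in the closed half-plane $\operatorname{Im}z\ge\operatorname{Im}u$.*

For $(u,\lambda)\in\mathcal P$ and $\operatorname{Im}\delta\ge0$ we may therefore define
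$$
G(\delta)\triangleq\int_0^\delta[1-g(u+\zeta)]\,d\zeta=\delta+\log\frac{f(u+\delta)}{f(u)}, \tag{3.1}
$$
where the integral is along the segment and fixes the branch of the logarithm.

**Lemma 3.3.** *If $(u,\lambda)\in\mathcal P$, then $G$ is bounded on $\mathbb C_+$ and $\operatorname{Im}G\ge0$ there.*

*Proof.* By (2.2), $G$ has a single finite limit as $\delta\to\infty$ in the closed half-plane. Thus $G$ is bounded, and $\gamma(t)\triangleq\operatorname{Im}G(t)$ is continuous on the circle $\mathbb R\cup\{\infty\}$.

Take $\eta=\operatorname{Im}u$ in Lemma 3.1. The derivative $\gamma'(t)=-\operatorname{Im}g(u+t)$ has the sign of $J(\operatorname{Re}u+t)$, and it vanishes at $t=0$. If this is its only zero, then $0$ and $\infty$ cut the circle into two arcs on which $\gamma$ is monotone. Otherwise $\gamma'$ has exactly two zeros and changes sign at both. It then has the same sign on the two unbounded intervals, so the two zeros cut the circle into two arcs on which $\gamma$ is monotone.

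In either case $\gamma(0)=0$ is a global extremum, so $\gamma$ does not change sign. By the maximum principle, neither does $\operatorname{Im}G$ in $\mathbb C_+$. Since $G(0)=0$ and $G'(0)=1$, the sign is positive. ∎

This inequality keeps $\lambda$ from escaping to infinity, and it identifies the limit at real thresholds. The proof of the following lemma is in Appendix B.

**Lemma 3.4.** *Let $(u_n,\lambda_n)\in\mathcal P$ and $u_n\to u\in\mathbb C_+\cup(0,\infty)$. Then:*

*(a) the sequence $(\lambda_n)$ is bounded;*

*(b) if $u>0$, then $\lambda_n$ converges to the dominant eigenvalue $\lambda_{1/u}$.*

**Theorem 3.1.** *The function $\Lambda(u)\triangleq\lambda_{1/u}$, $u>0$, extends holomorphically to $\mathbb C\setminus(-\infty,0]$, and*
$$
\mathcal P=\{(u,\Lambda(u)):u\in\mathbb C_+\}.
$$

*Proof.* Let $\mathcal Z$ be the zero set of $f'$ in $\mathbb C_+\times\mathbb C$. It is a smooth complex curve, because $f''\ne0$ on it. By Hurwitz's theorem, $\mathcal P$ is closed in $\mathbb C_+\times\mathbb C$.

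The set $\mathcal P$ is also open in $\mathcal Z$. Suppose instead that points $(u_n,\lambda_n)\in\mathcal Z\setminus\mathcal P$ converge to $(u,\lambda)\in\mathcal P$. Then $(ff')(\cdot,\lambda_n)$ has a zero $w_n$ with $\operatorname{Im}w_n>\operatorname{Im}u_n$. The $w_n$ are bounded by (2.2), so $w_n\to u$ by Lemma 3.2. Two distinct zeros $u_n$ and $w_n$ thus merge at $u$, although $u$ is a simple zero of $(ff')(\cdot,\lambda)$. This is impossible.

Hence $\mathcal P$ is a nonempty union of components of $\mathcal Z$. The projection $(u,\lambda)\mapsto u$ from $\mathcal P$ to $\mathbb C_+$ is proper, by closedness and Lemma 3.4(a). It is nonconstant on every component, because the entire function $f'(u,\cdot)$ does not vanish at $\lambda=0$. It is therefore a branched covering of some finite degree $N\ge1$.

To find $N$, fix $u_0>0$ and take $\lambda=\Lambda(u_0)$. With a dot denoting $\partial/\partial\lambda$, equation (2.1) gives
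$$
\bigl[e^z(\dot f'f-\dot ff')\bigr]'=e^zz^{-2}f^2 .
$$
Integration over $(u_0,\infty)$ shows that $\dot f'(u_0)\ne0$. For $u$ near $u_0$, the equation $f'(u,\lambda)=0$ thus has exactly one root near $\Lambda(u_0)$, and this root is holomorphic in $u$. By Lemma 3.4(b), no other root can belong to the fiber of $\mathcal P$ when $u\in\mathbb C_+$ is close enough to $u_0$. Hence $N=1$.

It follows that $\mathcal P$ is the graph of a holomorphic function on $\mathbb C_+$. By Lemma 3.4(b), this function has the real boundary values $\Lambda$ on $(0,\infty)$. Reflection completes the proof. ∎

### 3.2. The Quantiles, the Moments and the Dominant Eigenvalue

We can now prove the main result.

**Theorem 3.2.** *The function $\Psi$ in (1.1) continues analytically from $(0,\infty)^2$ to $\mathbb C_+\times\mathbb C_+$, where*
$$
\operatorname{Im}\left[\frac1{\Psi(A,y)}-\frac1A-\frac1y\right]\le0,\qquad\text{and hence}\quad\operatorname{Im}\Psi(A,y)>0.
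$$
*It is a complete Bernstein function of either variable when the other is fixed and positive. In particular, for every $p\in(0,1)$ the quantile $A\mapsto Q_A^{-1}(p)$ is in $\mathcal{CBF}$, and*
$$
(-1)^{n-1}\frac{\partial^n}{\partial A^n}Q_A^{-1}(p)>0\qquad\text{for all } n\ge1,\ A>0. \tag{3.2}
$$

*Proof.* Let $G_u$ be the function (3.1) with $\lambda=\Lambda(u)$. By Theorem 3.1 and Lemma 3.2, $G_u(\delta)$ is jointly holomorphic in $(u,\delta)\in\mathbb C_+^2$. For $u,s\in\mathbb C_+$ consider the equation
$$
\delta=s+G_u(\delta). \tag{3.3}
$$
By Lemma 3.3, the right-hand side maps $\mathbb C_+$ into a compact subset of $\mathbb C_+$. By the Schwarz–Pick lemma it has a unique fixed point $\delta(u,s)\in\mathbb C_+$, and $|G_u'|<1$ at that point. The implicit function theorem shows that $v(u,s)\triangleq u+\delta(u,s)$ is holomorphic on $\mathbb C_+^2$. Moreover,
$$
\operatorname{Im}[v(u,s)-u-s]=\operatorname{Im}G_u(\delta(u,s))\ge0. \tag{3.4}
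$$

We next match $v$ with the real quantiles. Fix $u_0,s_0>0$, and put $v_0=1/\Psi(1/u_0,1/s_0)$ and $\delta_0=v_0-u_0>0$. By Lemma 2.1, $f(v_0)/f(u_0)=e^{-s_0}$. This is exactly (3.3) at $(u_0,s_0,\delta_0)$.

Since $f>0$ on $[u_0,v_0]$, formula (3.1) defines $G_u(\delta)$ holomorphically near $(u_0,\delta_0)$. Also $1-G'_{u_0}(\delta_0)=g(v_0)>0$. Hence (3.3) has a holomorphic solution $\tilde\delta(u,s)$ on a bidisc about $(u_0,s_0)$, equal to $1/\Psi(1/u,1/s)-u$ at real points.

At the center of the bidisc, $\partial\tilde\delta/\partial s=1/g(v_0)>0$. So $\operatorname{Im}\tilde\delta>0$ at $(u_0,s_0+i\varepsilon)$ for small $\varepsilon>0$, and hence on a nonempty open subset of $\mathbb C_+^2$. On that subset $\tilde\delta=\delta$, by uniqueness of the fixed point. The identity theorem extends this equality to the whole intersection of the bidisc with $\mathbb C_+^2$, which is convex.

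Thus $v$ continues $1/\Psi(1/u,1/s)$ analytically, and the required extension is
$$
\Psi(A,y)=1\big/\,\overline{v(1/\bar A,\,1/\bar y)} .
$$
The stated inequality is (3.4).

Now fix $y>0$. The functions $\Psi(\cdot,y+i\varepsilon)$ map $\mathbb C_+$ into itself. As $\varepsilon\downarrow0$, they converge near each positive $A$ to the local continuation of $\Psi(\cdot,y)$. By Vitali's theorem they converge throughout $\mathbb C_+$, and Lemma 2.2(a) gives $\Psi(\cdot,y)\in\mathcal{CBF}$. The same argument applies to the other variable.

Finally, $Q_A^{-1}(p)=\Psi(A,H^{-1}(p))$. This tends to $0$ as $A\to0$, and to $H^{-1}(p)\in(0,\infty)$ as $A\to\infty$ because $Q_A\to H$. It is therefore not affine, so its measure in (2.4) is nonzero. This gives (3.2). ∎

If $Y\sim H$, then $\Psi(A,Y)\sim Q_A$. A single random variable thus generates the quasi-stationary headstarts for all thresholds, along a path that belongs to $\mathcal{CBF}$. Averaging over these paths gives the next result.

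**Theorem 3.3.**

*(a) If $\phi\in\mathcal{CBF}$, then $A\mapsto\mathbb E[\phi(Z_A)]$ is in $\mathcal{CBF}$. In particular, this holds for the moments $\mathbb E[Z_A^{\,r}]$ with $0<r\le1$.*

*(b) There is a probability measure $\rho$ on $(0,\infty)$ such that*
$$
T(A)=-\frac1{\lambda_A}=\int\frac{A^2}{A+t}\,\rho(dt),\qquad A>0. \tag{3.5}
$$
*Hence $T$ is strictly convex, and $T''$ is completely monotone.*

*(c) For all $n\ge0$ and $A>0$, we have $(-1)^{n+1}\,d^n\lambda_A/dA^n>0$.*

*Proof.* (a) We have $\mathbb E[\phi(Z_A)]=\int_0^1\phi(Q_A^{-1}(p))\,dp$, and the integrand is bounded and monotone in $p$. Apply Theorem 3.2 and Lemma 2.2(b) to the Riemann sums.

(b) We first show that $T(A)<4A^2$. Take $u=1/A$ and $\lambda=\lambda_A$. The function $w=e^{z/2}f$ is positive on $[u,\infty)$, has $w'(u)=w(u)/2>0$, and tends to zero at infinity. So $w''=(1/4+\lambda z^{-2})w$ is negative somewhere on $(u,\infty)$. This gives $-\lambda>u^2/4$, as claimed.

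By (a), $M$ has a representation (2.4). Since $M(A)\le A$, we have $\alpha=0$. Since $M(A)/A\to0$ as $A\to\infty$ by Lemma 2.1, we have $\beta=0$. The bound on $T$ gives $M(A)/A\to1$ as $A\to0$, so $\rho(dt)\triangleq\sigma(dt)/t$ is a probability measure. Then $T=A-M$ is (3.5), and
$$
T''(A)=2\int \frac{t^2}{(A+t)^{3}}\,\rho(dt).
$$

(c) By (3.5), $T(A)/A$ is in $\mathcal{CBF}$. So $A/T(A)$ is positive and completely monotone. Apply Leibniz's rule to $-\lambda_A=A^{-1}\cdot A/T(A)$. All terms have the required sign, and the term in which only $A^{-1}$ is differentiated is nonzero. ∎

The case $n=1$ of part (c) is Lemma 3.3 of Polunchenko (2017a). The eigenvalues tabulated in that paper for $\mu=1$ illustrate part (a): the forward differences of $M$ in Table 1 alternate in sign.

**Table 1.** The quasi-stationary mean and its forward differences for $\mu=1$.

| $A$ | $M$ | $\Delta M$ | $\Delta^2M$ | $\Delta^3M$ |
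|---|---|---|---|---|
| 20 | 3.00942 | 0.52612 | −0.12718 | 0.05143 |
| 30 | 3.53555 | 0.39895 | −0.07575 | |
| 40 | 3.93449 | 0.32320 | | |
| 50 | 4.25770 | | | |

Since the mean and the median are both in $\mathcal{CBF}$, one might expect the same of the mode. This is false.

**Theorem 3.4.** *The mode $\tilde x_A$ of $Q_A$ is not a complete Bernstein function of $A$.*

*Proof.* By Lemma 2.1, $z=1/\tilde x_A$ is the unique zero of $(z^2f')'$ in $(1/A,\infty)$. By (2.1), it solves
$$
z(z-2)\,g(z,\lambda_A)+\lambda_A=0.
$$
Since $g(\cdot,0)\equiv1$, the implicit function theorem gives $z=2-\lambda_A/2+O(\lambda_A^2)$ as $A\to\infty$. Using $A=T+M$ and $A/T\to1$, we obtain
$$
A\left(\frac12-\tilde x_A\right)=\frac18+\frac{M(A)+O(1)}{8\,T(A)}.
$$
Here $M(A)/T(A)\to0$, while $M(A)\to\infty$ because $H$ has infinite mean. So the left-hand side tends to $1/8$ strictly from above.

Suppose $\tilde x_A$ were in $\mathcal{CBF}$. Its limit is $1/2$, so by (2.4) the left-hand side would equal $\int At/(A+t)\,\sigma(dt)$. This is nondecreasing in $A$, a contradiction. ∎

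### 3.3. The Shiryaev–Roberts–Pollak Procedure

In practice the threshold is chosen to achieve a prescribed ARL. By (3.5), $A\mapsto T(A)$ is an increasing bijection of $(0,\infty)$. Let $T\mapsto A_T$ be its inverse.

We allow the size of the change to be misspecified. The procedure is tuned to the drift $\mu$, while the true post-change drift is $\theta\mu$ with $\theta>0$. Let $D_\theta(T)$ be the expectation of $\mathcal S_A-\nu$ given $\mathcal S_A>\nu$, for $A=A_T$ and $R_0\sim Q_A$. By (2.3) and the Markov property, it is the same for every finite $\nu$.

**Theorem 3.5.** *The threshold $T\mapsto A_T$ is in $\mathcal{CBF}$. For every $\theta>0$ there is a probability measure $\rho_\theta$ on $(0,\infty)$ such that*
$$
D_\theta(T)=\int\frac{T\,t}{T+t}\,\rho_\theta(dt),\qquad T>0. \tag{3.6}
$$
*In particular, $D_\theta\in\mathcal{CBF}$, and $(-1)^{n-1}D_\theta^{(n)}(T)>0$ for all $n\ge1$ and $T>0$.*

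*Proof.* Put $a_0(T)=T$ and $a_{n+1}(T)=T+M(a_n(T))$. Each $a_n$ is in $\mathcal{CBF}$, by Theorem 3.3(a) and Lemma 2.2(b). Since $M$ is increasing, the sequence increases and stays below $A_T$. Its limit solves $a-M(a)=T$, so the limit is $A_T$. This proves the first claim.

Let $\Gamma$ be a gamma variable with shape $\kappa=2\theta$ and unit scale, independent of everything else. Define $\phi$ on $[0,\infty)$ by $\phi(0)=0$ and
$$
\phi'(x)=\mathbb E\left[\frac1{1+x\Gamma}\right]=\int_0^\infty e^{-t}(1+xt)^{-\kappa}\,dt .
$$
Differentiation and integration by parts give
$$
x^2\phi''+\kappa x\phi'=\kappa x\int_0^\infty e^{-t}(1+xt)^{-\kappa-1}\,dt=1-\phi'.
$$
Thus the post-change generator $x^2\partial_x^2+(1+\kappa x)\partial_x$ sends $\phi$ to $1$. The pre-change generator $x^2\partial_x^2+\partial_x$ sends it to $1-\kappa x\phi'$.

Let $A=A_T$, and apply Dynkin's formula under each of the two laws:
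$$
D_\theta(T)=\phi(A)-\mathbb E[\phi(Z_A)]=\mathbb E_\infty\int_0^{\mathcal S_A}\bigl[1-\kappa R_t\phi'(R_t)\bigr]dt .
$$
By (2.3), this says that
$$
D_\theta(T)=T\,[1-\chi(T)],\qquad\text{where}\quad \chi(T)\triangleq\kappa\,\mathbb E\left[\frac{Z_{A_T}}{1+\Gamma Z_{A_T}}\right]. \tag{3.7}
$$
The function $x\phi'(x)=\mathbb E[x/(1+x\Gamma)]$ has the form (2.4). Theorem 3.3(a) and the first claim therefore give $\chi\in\mathcal{CBF}$.

Clearly $\chi(0+)=0$. As $T\to\infty$, the quantiles of $1/Z_{A_T}$ decrease to those of a standard exponential variable $E$. The sum $E+\Gamma$ is gamma distributed with shape $\kappa+1$, so monotone convergence gives
$$
\chi(\infty)=\kappa\,\mathbb E\bigl[(E+\Gamma)^{-1}\bigr]=1.
$$
Hence $\chi(T)=\int T/(T+t)\,\rho_\theta(dt)$ for a probability measure $\rho_\theta$ on $(0,\infty)$. Substitution into (3.7) gives (3.6). ∎

When the drift is correctly specified, (3.7) takes a simple form. If $Y\sim H$ is independent of $Z_{A_T}$, then
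$$
D_1(T)=T\;\mathbb E\left[\frac{Y-Z_{A_T}}{Y+Z_{A_T}}\right].
$$
Indeed, for $\kappa=2$ we have $\mathbb E[x/(1+x\Gamma)]=\mathbb E[xE/(1+xE)]=\mathbb E[x/(x+Y)]$. A different integral formula for $D_1$ was given by Polunchenko (2017b, Lemma 3.1).

## 4. CONCLUDING REMARKS

The monotone dependence of $Q_A$ on its threshold is the first of an infinite sequence of sign conditions, all of which follow from Theorem 3.2. For the SRP procedure, these conditions describe the trade-off between false alarms and delay at every ARL level. Each further unit of ARL costs strictly less delay than the previous one, and this marginal cost is completely monotone.

The results concern the Brownian model and its dominant eigenvalue. We have not treated the other eigenvalues or the discrete-time problem, and we have not found the measures $\rho$ and $\rho_\theta$ explicitly.

## APPENDIX A. PROOF OF LEMMA 3.2

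Suppose that $ff'$ has a zero $w\ne u$ with $\operatorname{Im}w=\operatorname{Im}u$. Apply Lemma 3.1 on this line. The function $J$ vanishes at $\operatorname{Re}u$ and $\operatorname{Re}w$, changes sign at both, and has no other zeros. So $u$ and $w$ are the only zeros of $ff'$ in the closed half-plane. Since $\operatorname{Im}g=-e^{-t}J/|f|^2$,
$$
(z-u)(z-w)\operatorname{Im}g(z)\quad\text{does not change sign on the line.} \tag{A.1}
$$

*Case 1: $f'(w)=0$.* The function $g(z)/[(z-u)(z-w)]$ is holomorphic on the closed half-plane and vanishes at infinity. By (A.1) and the maximum principle, its imaginary part does not change sign there. But by (2.2) the function is asymptotic to $z^{-2}$, whose imaginary part has opposite signs on the rays $\arg z=\pi/4$ and $\arg z=3\pi/4$. This is a contradiction.

*Case 2: $f(w)=0$.* Put $d=u-w\in\mathbb R$ and
$$
h(\zeta)\triangleq\frac{\zeta-d}{\zeta\,g(w+\zeta)}-1 .
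$$
The function $g$ has a simple pole at $w$ and a simple zero at $u$, so $h$ is holomorphic for $\operatorname{Im}\zeta\ge0$. By (2.2), $h(\zeta)=-d/\zeta+O(\zeta^{-2})$ at infinity.

Equation (2.1) gives $f''(w)=-f'(w)$. Hence $1/g(w+\zeta)=-\zeta-\zeta^2/2+O(\zeta^3)$ near $\zeta=0$, and so
$$
h(0)=d-1,\qquad h'(0)=d/2-1 .
$$

Put $k(t)\triangleq\pi^{-1}\operatorname{Im}h(t)$ for real $t$. By (A.1), $k$ does not change sign. It is $O(t^{-2})$ at infinity, and it is $O(t^2)$ at the origin because $h(0)$ and $h'(0)$ are real. The Schwarz integral formula gives
$$
h(\zeta)=\int_{\mathbb R}\frac{k(t)}{t-\zeta}\,dt,\qquad\zeta\in\mathbb C_+ .
$$
Let $\zeta$ tend to $\infty$ and to $0$ along the imaginary axis, in this formula and in its derivative. Dominated convergence yields
$$
\int k(t)\,dt=d,\qquad\int\frac{k(t)}{t}\,dt=d-1,\qquad\int\frac{k(t)}{t^2}\,dt=\frac d2-1 .
$$
Whichever sign $k$ has, the Cauchy–Schwarz inequality gives $(d-1)^2\le d\,(d/2-1)$. This rearranges to $(d-1)^2+1\le0$, which is impossible. ∎

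## APPENDIX B. PROOF OF LEMMA 3.4

Let $G_n$ be the function (3.1) for the pair $(u_n,\lambda_n)$.

(a) Suppose that $|\lambda_n|\to\infty$ along a subsequence. Choose $k_n$ with $k_n^2=-\lambda_n$, and put $\varepsilon_n=u_n/k_n$, so that $\varepsilon_n\to0$. Passing to a further subsequence, assume $\varepsilon_n/|\varepsilon_n|\to\omega$. By (2.1), the functions
$$
y_n(\zeta)\triangleq \frac{f(u_n+\varepsilon_n\zeta,\lambda_n)}{f(u_n,\lambda_n)}
$$
satisfy
$$
y_n''+\varepsilon_ny_n'+(1+\zeta/k_n)^{-2}y_n=0,\qquad y_n(0)=1,\quad y_n'(0)=0 .
$$
Hence $y_n(\zeta)\to\cos\zeta$ uniformly for $|\zeta|\le1$.

Let $|\zeta|<1$ and $\operatorname{Im}(\omega\zeta)>0$. Then $\varepsilon_n\zeta\in\mathbb C_+$ for large $n$, and Lemma 3.3 gives
$$
0\le\operatorname{Im}G_n(\varepsilon_n\zeta)=\operatorname{Im}\bigl[\varepsilon_n\zeta+\log y_n(\zeta)\bigr]\longrightarrow\operatorname{Im}\log\cos\zeta .
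$$
But $\log\cos\zeta=-\zeta^2/2+O(\zeta^4)$, so its imaginary part takes both signs in every half-disc centered at $0$. This contradiction proves (a).

(b) By (a), it suffices to identify an arbitrary subsequential limit $\lambda$ of $(\lambda_n)$. Write $f=f(\cdot,\lambda)$. Then $f'(u)=0$, and so $f(u)\ne0$. Multiplying (2.1) by $e^t\bar f$ and integrating by parts gives
$$
-\int_u^\infty e^t|f'|^2\,dt=\lambda\int_u^\infty e^tt^{-2}|f|^2\,dt .
$$
Thus $\lambda$ is real, and $f$ is real on $(0,\infty)$.

Since $\operatorname{Im}u_n\to0$, Hurwitz's theorem shows that $f$ has no zeros in $\mathbb C_+$. So (3.1) defines a function $G$ on $\mathbb C_+$ for the pair $(u,\lambda)$, and $G_n\to G$ pointwise along the subsequence. In particular, $\operatorname{Im}G\ge0$.

Suppose that $f$ has a zero in $(u,\infty)$, and let $w$ be the first one. The boundary value of $\operatorname{Im}G$ is $0$ on $(0,w-u)$. Passing above the simple zero $w$ from left to right changes $\arg f$ by $-\pi$. The boundary value of $\operatorname{Im}G$ just beyond $w-u$ is therefore $-\pi$, a contradiction. Hence $f>0$ on $[u,\infty)$.

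By Lemma 2.1, $f_0\triangleq f(\cdot,\lambda_{1/u})$ is also positive on $[u,\infty)$, and $f_0'(u)=0$. Green's identity for (2.1) now gives
$$
(\lambda-\lambda_{1/u})\int_u^\infty e^tt^{-2}f f_0\,dt=0,
$$
so $\lambda=\lambda_{1/u}$. ∎
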